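# THE OPTIMAL ERROR OF THE EXPLORATION/SELECTION ALGORITHM AS A FUNCTION OF POPULATION SIZE AND TIME

Claude

*Autonomous unpublished manuscript*

The exploration/selection algorithm minimizes a function on a finite connected graph with a population of $n$ individuals. For fixed large $n$, François (2002) showed that its error probability after $t$ generations, under the best cooling schedule, is of order $t^{-\alpha_*}$. The constants depend on $n$ in an unspecified way. We determine this error up to a factor $C^n$, for all $t\ge1$ and all $n$ above an explicit threshold, where $C$ depends only on the graph and the function. We also prove that $\alpha_*=\rho n+O(1)$, with an explicit slope $\rho$. For a one-to-one function, the logarithm of the error is equivalent to $-\rho n\log t$, however $n$ and $t$ tend to infinity. When the function has ties and $\log n/\log t$ converges, the coefficient is an explicit function of the limit, and it can be strictly smaller than $\rho$.

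*AMS subject classifications.* 60J10, 92D15.

*Key words and phrases.* Evolutionary algorithms, generalized simulated annealing, large populations.

## 1. Introduction

The user of an evolutionary algorithm chooses a population size $n$, a number of generations $t$ and a schedule of mutation probabilities. The theory of generalized simulated annealing describes the best schedule when $n$ is fixed and $t$ is large [Catoni (1992), Trouvé (1996), Cot and Catoni (1998)]. Cerf (1996a, b) applied this theory to genetic algorithms, and found that their convergence exponent grows at least linearly with $n$.

François (2002) obtained more explicit results for the *exploration/selection* (E/S) algorithm. Let $\varepsilon_n(t)$ be the least worst-case error probability after $t$ generations. His Theorem 3 involves two geometric constants $D_*\le n_*$, and states that, for $n>n_*$,

$$R_1t^{-\alpha_*}\le\varepsilon_n(t)\le R_2t^{-\alpha_*},\tag{1.1}$$

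$$\frac{n-n_*}{D_*}\le\alpha_*\le\frac{n(n_*+1-D_*)+n_*-1-D_*}{D_*}.\tag{1.2}$$

This leaves the role of the population size open in two respects. First, the bounds in (1.2) have different slopes unless $n_*=D_*$. Second, $R_1$ and $R_2$ depend on $n$, so (1.1) cannot compare two population sizes at a given horizon. The general theory does not supply this dependence. Its constants involve the number of states, here exponential in $n$, and this remains so in recent applications [Fukushima-Kimura and Sakai (2026)]. Runtime bounds that are explicit in $n$ exist for many non-elitist algorithms [Corus, Dang, Eremeev and Lehre (2018)], but they concern the first visit to an optimum, which the population may later lose.

This paper replaces (1.1) by bounds that are uniform in $n$ and $t$, and (1.2) by bounds whose difference stays bounded. The estimates include the regime in which many individuals mutate in each generation. They also show an effect that fixed-size asymptotics cannot detect. A large population speeds up moves to better solutions, but not moves between solutions of equal fitness. On a landscape with plateaus, the exponent $\alpha_*$ may therefore govern the error only when $t$ exceeds a power of $n$.

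Section 2 recalls the algorithm and Section 3 states the results. Section 4 collects notation and standard tools. Section 5 contains the auxiliary estimates, from which the theorems are derived in Section 6. Section 7 gives examples and a comparison with independent runs of simulated annealing.

## 2. The exploration/selection algorithm

Let $(E,\mathcal G)$ be a finite connected undirected graph without loops, with distance $d$ and diameter $\Delta$. Let $f$ be a nonconstant function on $E$, the *fitness*, and let $A^*$ be its set of minimizers. A population is a vector $x\in E^n$, $n\ge2$. Its *leader* $\hat x$ is the position of the individual with the lowest label among those of least fitness. We write $(a)$ for the uniform population $(a,\dots,a)$.

In a generation with mutation probability $p$, the individuals act independently as follows.

- With probability $p$, an individual *mutates*. It picks a neighbor of its position uniformly and moves there, unless that neighbor is $\hat x$, in which case it stays.
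- With probability $1-p$, it is *reset* to $\hat x$.

This is the kernel (2.8)–(2.10) of François (2002), with temperature $T$ given by $p=e^{-1/T}$. A *schedule* is a sequence $1>p(1)\ge\dots\ge p(t)\ge0$. The population after generation $s$ is $X(s)$, and

$$\varepsilon_n(t)=\inf_{\text{schedules}}\ \max_{x\in E^n}P\big(\hat X(t)\notin A^*\mid X(0)=x\big).$$

## 3. Main results

### 3.1. Some definitions

A *route* from $b\notin A^*$ is a sequence $b=b_0,\dots,b_k$, $k\ge1$, such that

$$f(b_0)=\dots=f(b_{k-1})>f(b_k),\qquad d_i:=d(b_{i-1},b_i)\ge1.$$

Its first $k-1$ jumps are called *level jumps*. Put

$$D(b)=\min_{\text{routes}}\max_i d_i,\qquad D_*=\max_{b\notin A^*}D(b).$$

This $D_*$ is the constant (3.3) of François (2002), which is the largest distance from an equifitness set with his property (P) to an outside vertex that is no worse. Indeed, a route from $b$ must leave any such set containing $b$. Conversely, the vertices reached from $b$ by level jumps shorter than $D(b)$ form such a set, for which this distance is at least $D(b)$. Note that $D_*\le n_*:=\max_b d(b,A^*)$.

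Let $\delta(b)$ be the distance from $b$ to $\{f<f(b)\}$. We call $f$ *direct* if $D(b)=\delta(b)$ for all $b\notin A^*$. Every one-to-one function is direct.

Let $L_*$ be the least $L\ge0$ such that any two minimizers are joined by a sequence of minimizers with consecutive distances at most $L$. The size $n$ is *admissible* if

$$n>D_*\quad\text{and}\quad n\ge L_*.$$

Every $n>\Delta$ is admissible. If the minimizer is unique, then $L_*=0$.

Next define increasing sublevel sets of $f$ by $E_0=A^*$ and

$$E_{k+1}=\{b:\ f(b)\le f(a)\text{ for some }a\text{ with }d(a,E_k)\le1\}.$$

The *rank* of $b$ is $r(b)=\min\{k:b\in E_k\}$. It is a nondecreasing function of $f(b)$, and is at most $\Delta$. Put

$$\rho=\min_{b\notin A^*}\frac{r(b)}{D(b)}.$$

Considering a neighbor of $A^*$ shows that $1/D_*\le\rho\le1$.

The *freezing point* of $b\notin A^*$ is

$$\theta_b=\theta_b(n,t)=\min_{\text{routes}}\max\Big\{(n/t)^{1/d_1},\dots,(n/t)^{1/d_{k-1}},\ t^{-1/d_k}\Big\}.\tag{3.1}$$

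Finally, let $\mu_p$ be the stationary law at constant $p\in(0,1)$. The *virtual energy*, normalized to have minimum zero, is

$$W(b)=\lim_{p\to0}\frac{\log\mu_p((b))}{\log p}.$$

It depends on $n$, and is computed by the tree formula of Section 4.

### 3.2. Statements

Theorem 1 gives the error for all admissible sizes and all horizons. Theorem 2 draws the consequences for (1.1) and (1.2). Theorem 3 treats populations that grow with the horizon.

**THEOREM 1 (Optimal error).** *There is a constant $C$, depending only on $(E,\mathcal G,f)$, such that for every admissible $n$ and every $t\ge1$,*

$$C^{-n}\max_{b\notin A^*}\theta_b^{W(b)}\ \le\ \varepsilon_n(t)\ \le\ C^{n}\max_{b\notin A^*}\theta_b^{W(b)}.$$

*Moreover, $|W(b)-nr(b)|\le C$ for all $b\in E$.*

**THEOREM 2 (Optimal convergence exponent).** *Let $n$ be admissible, and put $\alpha_*=\min_{b\notin A^*}W(b)/D(b)$. With $C$ as in Theorem 1, for all $t\ge1$,*

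$$C^{-n}\,t^{-\alpha_*}\le\varepsilon_n(t)\le C^n\,n^{\alpha_*}\,t^{-\alpha_*}.\tag{3.2}$$

*If $f$ is direct, the factor $n^{\alpha_*}$ can be omitted. For every $f$,*

$$\rho(n-D_*)\le\alpha_*\le\rho n+3\Delta.\tag{3.3}$$

**THEOREM 3 (Growing populations).** *Let $n,t\to\infty$ with $\log n/\log t\to\gamma\in[0,\infty]$. Then*

$$-\frac{\log\varepsilon_n(t)}{n\log t}\to\rho(\gamma):=\min_{b\notin A^*}\ r(b)\max_{\text{routes}}\min\Big\{\frac{(1-\gamma)^+}{d_1},\dots,\frac{(1-\gamma)^+}{d_{k-1}},\frac1{d_k}\Big\}.$$

*In particular, $\rho(0)=\rho$, and $\rho(\gamma)=\min_{b\notin A^*}r(b)/\delta(b)$ for $\gamma\ge1$. If $f$ is direct, the limit is $\rho$, with no condition on $\log n/\log t$.*

**REMARK.** By (3.2), $\alpha_*$ is the exponent in (1.1). The lower bound in (3.3) is never smaller than the one in (1.2), and the two sides of (3.3) differ by at most $4\Delta$. The factor $n^{\alpha_*}$ in (3.2) is necessary in general (Section 7.1). We do not identify the best value of $C$.

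If the minimizer is unique, every $n>n_*$ is admissible. With several minimizers, we do not treat the sizes $n_*<n<L_*$. Some restriction is needed there, since (1.2) can fail for the exponent as defined in François (2002); see Section 7.3.

## 4. Notation and recalls

From now on $n$ is admissible. The letters $c$ and $C$ denote positive constants that depend only on $(E,\mathcal G,f)$ and may change from line to line.

*Generations.* A generation is *quiet* if nobody mutates, and *full* if everybody does. We use four elementary facts.

**(F1)** A quiet generation leads from $x$ to $(\hat x)$.

**(F2)** The fitness of the leader can increase only in a full generation. Its rank then increases by at most one, because an individual at $\hat x$ moves to a neighbor of $\hat x$.

**(F3)** An individual can step to any prescribed neighbor: by a reset if that neighbor is the leader, and by a mutation otherwise. For $p\le1/2$, this has probability at least $p/|E|$.

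**(F4)** A generation with $v$ prescribed mutants making prescribed choices has probability $wp^v(1-p)^{n-v}$, where $w\ge|E|^{-v}$ does not depend on $p$. If $v\ge1$, this is nondecreasing in $p$ on $[0,1/n]$.

*Escape rates.* For $b\notin A^*$ and $0<p\le1$, put

$$\lambda_b(p)=\max_{\text{routes}}\min\{p^{d_1}/n,\dots,p^{d_{k-1}}/n,\ p^{d_k}\}.$$

This function is strictly increasing, and for $K\ge1$,

$$p^{D(b)}/n\le\lambda_b(p)\le p^{D(b)},\qquad\lambda_b(p/K)\le\lambda_b(p)/K,\qquad\lambda_b(\theta_b)=1/t.\tag{4.1}$$

*Tree formula* [Freidlin and Wentzell (1984), Chapter 6, Lemma 3.1]. The stationary probability of $b$ for a finite irreducible kernel $Q$ is proportional to $\sum_g\prod_{(a\to a')\in g}Q(a,a')$. The sum runs over the spanning trees directed toward $b$.

*Harris' inequality* [Harris (1960)]. For increasing events $B_i$ that depend on finitely many independent Bernoulli variables, the probability that none occurs is at least $\prod_i(1-P(B_i))$.

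## 5. Motion of the leader and concentration

### 5.1. Climbing

By (F2), reaching $b$ from $A^*$ takes at least $r(b)$ full generations. For large $n$ this number suffices. François (2002, Lemma 2) sends one individual ahead to find a better vertex. We send several, which wait at worse vertices until the rest of the population has climbed to their level.

**LEMMA 1.** *From any population, $(b)$ can be reached in exactly $m_0=3\Delta+2$ generations with at most $nr(b)+C$ mutations. If $k=r(b)<n$, then $nk+(k+1)(\Delta+k/2)$ mutations suffice.*

PROOF. Begin with a quiet generation. Any unused generations at the end are also quiet. If $n\le k$, let the whole population walk to $b$, which takes at most $\Delta^2$ mutations.

Suppose $n>k$. Put $b_k=b$, and define $b_{i-1}$ and $c_i$ for $i=k,\dots,1$ as follows.

- If $b_i$ has a neighbor in $E_{i-1}$, call it $b_{i-1}$ and put $c_i=b_i$.
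- Otherwise, call the index $i$ *remote*. By the definition of $E_i$, there is an edge $b_{i-1}c_i$ with $b_{i-1}\in E_{i-1}$ and $f(c_i)\ge f(b_i)$.

Inductively, $r(b_i)=r(c_i)=i$ and $b_0\in A^*$. Assign an individual, called a *scout*, to the index $0$ and to each remote index. The scouts receive the first labels, in decreasing order of index.

In $\Delta$ generations, bring each scout $i$ to $b_i$ by (F3), and reset all other individuals. According to parity, a scout uses either a walk of length $\Delta$, or a reset followed by a walk of length $\Delta-1$. This takes at most $(k+1)\Delta$ mutations. The leader is now $b_0$. Count time from this moment.

Scout $i\ge1$ oscillates between $b_i$ and a neighbor until time $2i$. Both vertices have rank at least $i$, since $i$ is remote. In generation $2i+1$, $0\le i\le k$, reset everybody except the scouts of index greater than $i$. In generation $2i$, $1\le i\le k$, the individuals just reset mutate from $b_{i-1}$ to $c_i$.

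By induction, the leader at time $2i$ is $b_i$. Indeed, the scouts of greater index are at vertices of greater rank. If scout $i$ exists, it is at $b_i$, and it is no worse and has a lower label than the individuals at $c_i$.

The population at time $2k+1$ is therefore $(b)$. The even generations use at most $nk$ mutations, and the odd ones at most $k(k+1)/2$. □

**LEMMA 2.** *Let $X(0)=(a)$, with $a$ uniformly distributed on $E$. Let $0<\theta\le1$ and $s\ge0$. If the first $s$ terms of the schedule are at least $\theta$, then for every $b\in E$,*

$$P(X(s)=(b))\ge c^n\theta^{nr(b)+C}.$$

PROOF. Let $s'$ be the number of these terms that exceed $1/2$. If $s-s'\ge m_0$, apply Lemma 1 and (F4) to the last $m_0$ generations. Otherwise use the bound $P(X(s')=(b))\ge c^n$, proved in the Appendix, and make the remaining generations quiet. □

### 5.2. Exit times

The next two lemmas identify $n\lambda_b(p)$ as the escape rate, up to constants independent of $n$.

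**LEMMA 3.** *Let $p\le1/2$, $\lambda>0$ and $b\in I=\{a\notin A^*:\lambda_a(p)\le\lambda\}$. Start from $(b)$, with all mutation probabilities at most $p$. The leader stays in $I$ for $m$ generations with probability at least $e^{-8n\lambda m}$.*

PROOF. Let $\Lambda=\{f=f(b)\}$ and $S=I\cap\Lambda$. Put $h=\min_S\delta$ and $\ell=d(S,\Lambda\setminus S)$, with $\ell=\infty$ if $S=\Lambda$. Then $p^h\le\lambda$. For $a\in S$ and $a'\in\Lambda\setminus S$, we have

$$\lambda\ge\lambda_a(p)\ge\min\{p^{d(a,a')}/n,\ \lambda_{a'}(p)\}.$$

Hence $p^\ell\le n\lambda$. Also, $p^n\le p^{D(b)}\le n\lambda$.

For $s\le m$ and $i\le n$, consider the following events:

1. generation $s$ is full;
2. individual $i$ mutates in each of the $h$ generations ending at $s$;
3. individual $i$ mutates in each of the $\ell$ generations ending at $s$, and individuals $1,\dots,i-1$ mutate in generation $s$.

Suppose none occurs, and suppose the leader has been in $S$ before time $s$. An individual whose current run of mutations has length $j$ is within distance $j$ of $S$. So at time $s$ nobody is better than $b$.

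Somebody is reset in generation $s$. Thus the new leader is given either by the first reset individual, or by a mutant all of whose predecessors mutated. In the second case its run is shorter than $\ell$. In both cases the leader is in $S$.

The listed events are increasing in the mutation indicators, and each has probability at most $1/2$. Their probabilities sum to at most $m(p^n+np^h+2p^\ell)\le4n\lambda m$. Harris' inequality concludes the proof. □

**LEMMA 4.** *Let $p\le1/2$ be constant, $S\subset E\setminus A^*$ and $0<\lambda\le\min_S\lambda_a(p)$. From any population, the probability that $\hat X(0),\dots,\hat X(m)\in S$ and that none of these $m$ generations is full is at most $C^ne^{-cn\lambda m}$.*

PROOF. On this event the fitness of the leader is nonincreasing, so it is constant on one of $|E|$ consecutive blocks of length $\lfloor m/|E|\rfloor$. It therefore suffices to take $S$ inside one level set $\Lambda$ of $f$, and to prove

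$$P(\tau>m)\le C^ne^{-cn\lambda m},\tag{5.1}$$

where $\tau$ is the exit time of the leader from $S$.

Let the leader be $a\in S$. Ask each individual to be reset, and then to follow a geodesic from $a$ to a nearest better vertex. By (F3), the moves can be generated from independent uniform variables in such a way that a value below $p/|E|$ produces the requested step. One success forces an exit. Hence

$$P(\tau>\Delta+1)\le(1-cp^{\delta(a)})^n.\tag{5.2}$$

If $n\lambda>1$, then $\lambda_a(p)=p^{\delta(a)}$ on $S$, since a route with a level jump has rate at most $1/n$. Iterating (5.2) gives (5.1).

Now let $n\lambda\le1$. It is enough to prove $\mathbb E\tau\le C/(n\lambda)$ for every initial population. Call the first $\min(n,\Delta+1)$ individuals *seniors*. Call a generation in which no senior mutates a *renewal*. The gaps between renewals are geometric with bounded mean. At a renewal before $\tau$, all seniors are at the leader.

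Suppose the leader moves by a distance $j$ between consecutive renewals before $\tau$. We claim that the seniors mutate at least $j$ times in between. This is clear if $\Delta+1$ seniors mutate together. Otherwise the leader is always given by a senior, and each mutation increases the seniors' greatest distance from their starting point by at most one. This proves the claim. Each intervening generation contains a senior mutation, so $j$ of these mutations occur within $j$ generations. The conditional probability of such a move is therefore at most $Cp^j$.

Let $N(a)$ be the expected number of renewals before $\tau$ with leader $a$. It is finite by (5.2). Put $N=\max_aN(a)$, so that $\mathbb E\tau\le C(1+N)$. We may assume $N>0$.

Given $\eta\in(0,1)$, choose $0\le k\le|E|$ such that no $N(a)$ lies in $[\eta^{k+1}N,\eta^kN)$. Put

$$S'=\{a:N(a)\ge\eta^kN\},\qquad h=\min_{S'}\delta,\qquad\ell=d(S',\Lambda\setminus S').$$

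At most $\Delta+1$ renewals precede $\tau$ by $\Delta+1$ generations or less. Applying (5.2) at a vertex of $S'$ where $\delta=h$ gives

$$\eta^kN\min(1,np^h)\le C.\tag{5.3}$$

If $\ell<\infty$, we balance the crossings of the cut around $S'$, in the manner of Connors and Kumar (1989). Take a geodesic of length $\ell$ from some $a\in S'$ to $\Lambda\setminus S'$. Its inner vertices are outside $\Lambda$. After a renewal at $a$, let individual 1 follow it while the other seniors are reset, and let a renewal follow. This shows that, with probability at least $cp^\ell$, the next renewal finds the leader outside $S'$ or does not precede $\tau$.

Along the renewals, departures from $S'$ exceed entrances by at most one. Thus

$$cp^\ell\eta^kN\le1+Cp^\ell\eta^{k+1}N.$$

Fixing $\eta$ small enough gives $Np^\ell\le C$.

Every route from $S'$ has a level jump of length at least $\ell$, or a last jump of length at least $h$. Since $n\lambda\le1$, it follows that $n\lambda\le\max\{p^\ell,\min(1,np^h)\}$. Together with (5.3), this gives $N\le C/(n\lambda)$. □

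### 5.3. Uniform populations and the virtual energy

Following Cerf (1996a), we reduce the chain to uniform populations. Here we need to control the dependence of this reduction on $n$.

A *tour* starts from a uniform population and ends with the first quiet generation. At constant $p$, let $Q_p(a,b)$ be the probability that a tour from $(a)$ ends at $(b)$. Let $V(a,b)$ be the least number of mutations in such a tour. By Lemma 1, $Q_p$ is irreducible and $\mu_p$ is unique.

Let $\nu_p$ be the law of the leader under $\mu_p$. Whether a generation is quiet is independent of the preceding population. Hence $\nu_p$ is the stationary law of $Q_p$, and

$$(1-p)^n\nu_p(b)\le\mu_p((b))\le\nu_p(b).\tag{5.4}$$

**LEMMA 5.** *The energies $W(b)$ are integers, and for $p\le1/(8n)$,*

$$c^np^{W(b)}\le\nu_p(b)\le C^np^{W(b)},\qquad\frac{d}{dp}\log\nu_p(b)\ge-C^n.$$

PROOF. Fix $a,b$. Let $k_n\le\infty$ be the least number of full generations in a tour from $(a)$ to $(b)$ with $n$ individuals.

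Any tour extends to a larger population. Give the new individuals the highest labels, and reset them in each generation that is not full. In a full generation, let them imitate an original individual at the same vertex. Such an individual always exists, and the leaders are unchanged.

Thus $k_n$ is nonincreasing, hence eventually constant. If its limit is finite, extend one fixed tour that attains it. This shows that, whenever $V=V(a,b)$ is finite,

$$k_n\le C,\qquad 0\le V-nk_n\le C.$$

The finitely many smaller sizes are absorbed in $C$.

A tour with $v$ mutations has length $\ell\le v+1$. Since $V\le Cn$ and $(1-p)^n\ge1/2$, (F4) gives $Q_p(a,b)\ge c^np^V$.

For the converse, let $F$ be the number of full generations in the tour. Put $z=1/(4np)$ and $y=(4n)^n/4$. The numbers of mutants in successive generations are independent binomial variables, so

$$\mathbb E[z^vy^F]\le\sum_{j\ge0}\big((1+pz)^n-1+(pz)^ny\big)^j\le3.$$

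By Markov's inequality, for $i\ge0$,

$$P(v\ge V+i,\ \text{end at }(b))\le3z^{-V-i}y^{-k_n}\le C^np^V(4np)^i.$$

It follows that $Q_p(a,b)\le C^np^V$ and $\mathbb E[v-V\mid\text{end at }(b)]\le C^np$. Differentiating the sum over tours term by term gives

$$\Big|\frac d{dp}\log\frac{Q_p(a,b)}{p^V}\Big|=\Big|\mathbb E\Big[\frac{v-V}p-\frac{n\ell-v}{1-p}\ \Big|\ \text{end at }(b)\Big]\Big|\le C^n.$$

Insert these estimates in the tree formula on $E$. It has a bounded number of terms and factors, and its exponents are integers of size $O(n)$. Factor out the least power of $p$ from the numerator and from the denominator. Each of the remaining functions lies between $c^n$ and $C^n$, and has derivative at most $C^n$ in absolute value. The difference of the two powers is $W(b)\ge0$, by (5.4). Both assertions follow. □

**LEMMA 6 (Concentration).** *We have $W=0$ on $A^*$, and*

$$r(b)(n-D_*)\le W(b)\le nr(b)+C.$$

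*If $k=r(b)<n$, then $W(b)\le nk+(k+1)(\Delta+k/2)$.*

PROOF. Here $n$ is fixed and $p\to0$. The upper bounds follow from Lemma 1 and stationarity.

Let $k=r(b)\ge1$ and $m=\lceil p^{-D_*}\log^2p\rceil$. Run the stationary chain for $k$ blocks of $m$ generations. Suppose it ends with leader $b$ after fewer than $k$ full generations. Then some block has no full generation, and by (F2) the leader never visits $A^*$. Lemma 4, with $\lambda=p^{D_*}/n$, gives

$$\nu_p(b)\le(kmp^n)^k+kC^ne^{-c\log^2p}.$$

This proves the lower bound. In particular, the nonempty set $O=\{W=0\}$ is contained in $A^*$.

Suppose $O\ne A^*$, and put $\ell=d(O,A^*\setminus O)$, so that $\ell\le L_*\le n$. Observe the chain $Q_p$ at its visits to $A^*$. Sending individual 1 along a shortest path shows that the stationary flow from $O$ to $A^*\setminus O$ is at least of order $p^\ell$.

A move in the opposite direction begins with a tour that either ends in $O$ or ends outside $A^*$. Such a tour has at least $\min(\ell,n)=\ell$ mutations. Since $\nu_p(A^*\setminus O)\to0$, the opposite flow is $o(p^\ell)$. The two flows are equal, a contradiction. □

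Put $\bar W=\max_EW$, so that $1\le\bar W\le Cn$. By Lemmas 5 and 6, we can fix $p_\circ=C_0^{-n}$, with $C_0$ independent of $n$, such that for $0<p\le p_\circ$:

$$8np\le1,\qquad n^2p\le1,\qquad4\bar Wp\le1,\qquad\min_b\nu_p(b)\ge p^{\bar W+1},\tag{5.5}$$

$$\pi_p(b):=e^{p/p_\circ}\nu_p(b)\ \text{ is nondecreasing in }p.\tag{5.6}$$

Above $p_\circ$, bounded powers of $p$ are absorbed in $C^n$, so $W(b)$ and $nr(b)$ are interchangeable. Below $p_\circ$, we use tours.

## 6. Proofs

### 6.1. Lower bound in Theorem 1

Fix a schedule and $b\notin A^*$, and start as in Lemma 2. Put $\theta=\theta_b/2\le1/2$, and let $s$ be the number of terms of the schedule that are at least $\theta$. We claim that

$$P(X(s)=(b))\ge c^n\theta^{W(b)}.\tag{6.1}$$

If $\theta\ge p_\circ$, this follows from Lemmas 2 and 6.

Otherwise, let $s_0\le s$ be the number of terms that are at least $p_\circ$. Put $q_0=p_\circ$, and $q_k=p(s_0+k)$ for $1\le k\le s-s_0$. Let $g_0(a)=P(X(s_0)=(a))$. For $k\ge1$, let $g_k(a)$ be the probability that generation $s_0+k$ is quiet and produces $(a)$. Lemmas 2, 5 and 6 give $g_0\ge\beta_0\pi_{q_0}$ with $\beta_0=c^n$.

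Write $Q_p^{(\ell)}$ for the part of $Q_p$ due to tours of length $\ell$. Decompose according to the start of the last tour. By (F4) and the monotonicity of the schedule,

$$g_k\ge\sum_{\ell=1}^kg_{k-\ell}\,Q_{q_k}^{(\ell)}.\tag{6.2}$$

For $p\le p_\circ$, we also have

$$\sum_{\ell=1}^k\pi_pQ_p^{(\ell)}\ge(1-e_k)\pi_p,\qquad e_k=\min\{1/2,\ 2^{2\bar W+2-k}\}.\tag{6.3}$$

Indeed, tours of length one contribute $(1-p)^n\pi_p\ge\pi_p/2$. Moreover, $\pi_pQ_p=\pi_p$, and a tour is longer than $k$ with probability at most $(np)^k$. By (5.5), the relative loss is at most $p^{k/2-\bar W-1}$. For $k>2\bar W+2$, this is at most $2^{2\bar W+2-k}$.

By induction, (5.6), (6.2) and (6.3) give $g_k\ge\beta_k\pi_{q_k}$, where $\beta_k=\beta_{k-1}(1-e_k)$. Since $\prod_k(1-e_k)\ge c\,4^{-\bar W}$, we have $\beta_k\ge c^n$. As $q_{s-s_0}\ge\theta$, Lemma 5 yields (6.1).

After time $s$, apply Lemma 3 with $p=\theta$ and $\lambda=1/t$. The leader remains outside $A^*$ with conditional probability at least $e^{-8n}$. Since $2^{-W(b)}\ge c^n$, the error is at least $c^n\theta_b^{W(b)}$. □

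### 6.2. Upper bound in Theorem 1

We use a piecewise constant schedule depending on the horizon, as do Cot and Catoni (1998). The lengths of its stages are set by the rates $\lambda_b$.

*The schedule.* The constants $M\ge1$ and $p_0\le1/2$ will be chosen independently of $n$ and $t$. Put $K=4M|E|$ and $p_j=2^{-j}p_0$. Split $E\setminus A^*$ into

$$I_j=\{b:\lambda_b(p_j)\le K/t\},\qquad S_j=\{b:\lambda_b(p_j)>K/t\}.$$

By (4.1),

$$b\in I_j\ \Longrightarrow\ p_j\le K\theta_b.\tag{6.4}$$

Let $J$ be the first index with $S_J=\varnothing$. If $J=0$, then every $\theta_b$ is at least $p_0/K$, and the bound is trivial. Otherwise, for $0\le j<J$, stage $j$ uses $p_j$ for

$$m_j=\Big\lceil M\big/\min_{b\in S_j}\lambda_b(p_j)\Big\rceil$$

generations. It runs from time $t_j$ to time $t_{j+1}=t_j+m_j$, with $t_0=0$. By (4.1),

$$t_J\le2M\sum_b\ \sum_{j:\,b\in S_j}\frac1{\lambda_b(p_j)}\le\frac{4M|E|\,t}K=t.$$

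After time $t_J$ we use $p=0$, which leaves the leader unchanged.

*Observation times.* Call stage $j$ *warm* if $p_j>p_\circ$, and *cold* otherwise. We define a stopping time $\tau_j$ and an observed energy $Y_j$.

- In a warm stage, $\tau_j=t_j$ and $Y_j=W(\hat X(\tau_j))$.
- In a cold stage, $\tau_j$ is the first quiet generation among the first $2\bar W$ of the stage, and $Y_j=W(\hat X(\tau_j))$. If there is none, the observation *fails*, and we put $\tau_j=t_j+2\bar W$ and $Y_j=\bar W$.

By (5.5), an observation fails with conditional probability at most $(np_j)^{2\bar W}\le p_j^{\bar W}$. Since $m_j\ge1/p_j$, we also have $t_{j+1}-\tau_j\ge m_j/2$. Put

$$N_j=m_j+2\bar W\le CMn\,p_j^{-D_*}.$$

An *alarm* occurs in stage $j$ if the leader visits $I_j$ during $[\tau_j,t_{j+1}]$. Write $P_j$ for probability conditional on the history up to $\tau_j$.

*Contraction.* We choose $M$ and $p_0$ so that, for $j+1<J$,

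$$P_j(\text{no alarm in stage }j,\ Y_{j+1}>0)\le2^{-\bar W-1}.\tag{6.5}$$

Since $W=0$ on $A^*$, this event requires one of three things:

- the leader stays in $S_j$ throughout $[\tau_j,t_{j+1}]$, with no full generation;
- a full generation occurs between $\tau_j$ and $\tau_{j+1}$;
- the next observation fails.

By Lemma 4, their total probability is at most

$$C^ne^{-cMn/2}+CMn\,p_0^{\,n-D_*}+p_0^{\bar W}.$$

Recall that $1\le\bar W\le Cn$ and $n-D_*\ge n/(D_*+1)$. So (6.5) holds for all admissible $n$ if we take $M$ large and then $p_0$ small. These constants are now fixed.

*Increases of energy.* For $b\in E$ and $w\le\bar W$, we claim that

$$P_j(\hat X(t_{j+1})=b)\le C^np_j^{W(b)-Y_j}\qquad(j<J),\tag{6.6}$$

$$P_j(Y_{j+1}\ge w)\le C^np_j^{w-Y_j}\qquad(j+1<J).\tag{6.7}$$

Both are trivial if $Y_j=\bar W$. Otherwise observation $j$ has not failed. Let $a=\hat X(\tau_j)$.

In a warm stage, reaching $b$ requires $k=(r(b)-r(a))^+$ full generations. The probability of doing so within $N_j$ generations is at most

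$$(N_jp_j^n)^k\le C^np_j^{W(b)-W(a)},$$

by Lemma 6 and the inequality $p_j>C_0^{-n}$.

In a cold stage, $X(\tau_j)=(a)$. For the chain run at the constant value $p_j$, stationarity, (5.4) and Lemma 5 give, at every time $s$,

$$P_{(a)}(\hat X(s)=b)\le\frac{\nu_{p_j}(b)}{\mu_{p_j}((a))}\le C^np_j^{W(b)-W(a)}.$$

By (F4), a trajectory that ends with the first quiet generation of stage $j+1$ has at most twice the probability it would have at the constant value $p_j$. There are $2\bar W$ possible times for a successful observation.

In both cases (6.6) follows. Summing over the $b$ with $W(b)\ge w$, and adding the probability that the next observation fails, gives (6.7).

*Induction over the stages.* Let $\mathcal A_j$ be the event that no alarm occurs before stage $j$. For $w\in W(E)$, put

$$z_j(w)=p_j^{-w}P(\mathcal A_j,\ Y_j\ge w).$$

Then $z_j(0)\le1$ and $z_0(w)\le C^n$. For $w>0$, use (6.5) on $\{Y_j\ge w\}$ and (6.7) on its complement. This gives

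$$z_{j+1}(w)\le\tfrac12z_j(w)+C^n\sum_{w'\in W(E),\ w'<w}z_j(w').$$

Induction over the at most $|E|$ values of $w$ shows that $z_j(w)\le C^n$, uniformly in $j$. By (6.6),

$$P(\mathcal A_j,\ \hat X(t_{j+1})=b)\le C^np_j^{W(b)}.\tag{6.8}$$

*Conclusion.* After an alarm in stage $j$, the leader is in $I_j$ at time $t_{j+1}$ with conditional probability at least $2^{-n}e^{-8Kn}$. To see this when the stage is not yet over, make the next generation quiet and apply Lemma 3 with $\lambda=K/t$. So, by (6.8), the first alarm occurs in stage $j$ with probability at most $C^n\sum_{b\in I_j}p_j^{W(b)}$.

Applying (6.8) also to the last stage, we obtain, for every initial population,

$$P(\hat X(t)\notin A^*)\le C^n\sum_{b\notin A^*}\Big(p_{J-1}^{W(b)}+\sum_{j:\,b\in I_j}p_j^{W(b)}\Big).$$

Every $b\notin A^*$ belongs to $I_J$, and $1\le W(b)\le Cn$. Summing the geometric series and using (6.4) bounds the right-hand side by $C^n\max_b\theta_b^{W(b)}$. The last assertion of Theorem 1 follows from Lemma 6. □

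### 6.3. Convergence exponents

PROOF OF THEOREM 2. By (4.1),

$$t^{-1/D(b)}\le\theta_b\le(n/t)^{1/D(b)},$$

with equality on the left if $f$ is direct. Theorem 1 then gives (3.2), whose upper bound is trivial for $t<n$, and the improvement for direct $f$.

The lower bound in (3.3) follows from Lemma 6. For the upper bound, choose $b$ with $r(b)/D(b)=\rho\le1$. Then $k=r(b)\le D(b)<n$, and Lemma 6 gives

$$\alpha_*\le\rho n+\frac{k+1}{D(b)}\Big(\Delta+\frac k2\Big)\le\rho n+3\Delta.\qquad\square$$

PROOF OF THEOREM 3. By Theorem 1,

$$-\log\varepsilon_n(t)=\min_{b\notin A^*}\big(nr(b)+O(1)\big)\log(1/\theta_b)+O(n).$$

Divide by $n\log t$ and use (3.1), in which only finitely many sets of jump lengths occur. If $f$ is direct, then $\theta_b=t^{-1/D(b)}$ for all $n$. □

## 7. Examples and comparisons

### 7.1. A plateau

Let $E$ be the path $0,1,\dots,k$, with $k\ge2$. Let $f(0)=0$, and $f=1$ elsewhere. Then $D_*=1$ and $\rho=1$. For the costs $V$, the cheapest tree toward $0$ costs $k$, and the cheapest tree toward $b\ge1$ costs $n+k-1$. Hence $W(b)=\alpha_*=n-1$. Theorem 1 gives

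$$\varepsilon_n(t)=e^{O(n)}\min\{t^{-1/k},\ n/t\}^{\,n-1}\qquad(n\ge2,\ t\ge1).$$

So the constant $R_2$ in (1.1) must be at least $c^nn^{n-1}$. Until $t$ reaches $n^{k/(k-1)}$, the effective exponent is $k$ times smaller than $\alpha_*$. Correspondingly, $\rho(\gamma)=\max\{1-\gamma,1/k\}$.

### 7.2. Comparisons with simulated annealing

Let $H(b)$ be the least height that must be climbed to go from $b$ to $A^*$, and assume $H\not\equiv0$. The optimal error $e(t)$ of one Metropolis annealing run satisfies $\log e(t)\sim-\alpha_{\rm SA}\log t$ [Catoni (1992)], where

$$\alpha_{\rm SA}=\min_{b:\,H(b)>0}\frac{f(b)-\min f}{H(b)}.$$

The best of $n$ independent runs has optimal error $e(t)^n$.

Suppose $f$ is direct and $\rho\ne\alpha_{\rm SA}$. By Theorem 3, there are $n_0$ and $t_0$ such that the same method has the smaller error for all $n\ge n_0$ and $t\ge t_0$. That method is E/S exactly when $\rho>\alpha_{\rm SA}$. The horizon $t_0$ does not depend on $n$.

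Consider the two test problems of François (2002, Section 7.2). In both, vertex 10 has $r(10)=1$ and $D(10)=4$, and every other nonoptimal vertex has $\delta\le3$. Hence $\alpha_*=n/4+O(1)$.

The first problem is direct and has $\alpha_{\rm SA}=1/5$, so E/S is the better method. In the second, $f(10)=f(6)$ and $\delta(10)=5$. The plateau effect is therefore present, with $\rho(\gamma)=\max\{(1-\gamma)/4,\ 1/5\}$.

### 7.3. Distant minimizers

Let $E$ be the path $0,\dots,6$, with $f=(0,5,4,3,2,1,0)$, and let $n=4$. Then $n_*=3$, $D_*=1$ and $L_*=6$, so $n$ exceeds $n_*$ but is not admissible.

The tree $0\to1\to\dots\to6$ costs 9, which is minimal. In a tree toward $0$, each edge from $1,\dots,5$ costs at least 1. The edge from $6$ costs at least 6 unless it ends at $5$, and in that case the edges from $6$ and $5$ both cost at least 4. The least cost of such a tree is thus 11, attained with the edge $6\to0$.

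The minimizer $0$ therefore has virtual energy 2, and its exit height is 4. The exponent defined by formula (4.11) of François (2002) is at most $1/2$, whereas the lower bound in (1.2) equals 1. The condition $n\ge L_*$ excludes this situation.

## APPENDIX

**High mutation probabilities.** Start as in Lemma 2, and suppose $1>p(1)\ge\dots\ge p(s)\ge1/2$. We prove that $P(X(s)=(b))\ge c^n$. Given the mutation indicators, any prescribed choices of neighbors in a bounded number of generations have probability at least $c^n$.

*Merging by full generations.* Let individuals at the same vertex always make the same choice. If several vertices are occupied, consider the group of individual 1 and a nearest other group. While their distance is at least two, move them toward each other along a geodesic. Its inner vertices are unoccupied, so neither move is blocked. After boundedly many steps, two groups have merged or some group is adjacent to $x_1$. In the latter case, proceed as follows.

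- If $\hat x=x_1$, the adjacent group picks $x_1$ and stays, while individual 1 joins it.
- If $\hat x$ is adjacent to $x_1$, individual 1 picks $\hat x$ and stays, while the adjacent group joins it.
- Otherwise, individual 1 steps toward $A^*$, and the adjacent group takes its previous position.

The third case occurs at most $\Delta$ times in a row, since $x_1\in A^*$ implies $\hat x=x_1$. Thus boundedly many full generations can produce a uniform population, which can then follow any walk.

If the graph is not bipartite, there is therefore a constant $m$ such that $m$ full generations can lead from any population to any $(b)$.

If the graph is bipartite, a population contained in one side switches sides at every full generation, because nobody is adjacent to the leader. For a suitable constant $m$, we can then lead any population to some uniform population in $m$ full generations. We can also lead a one-sided population to any $(b)$ of the matching parity.

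*Few resets.* Put $\eta_i=1-p(i)\le1/2$ and $B=2m+2$. Suppose $\sum_{i\le s}\eta_i\le B$. Then all generations are full with probability at least $e^{-2Bn}$. Take the initial vertex to be joined to $b$ by a walk of length $s$. If $s\le m$, follow this walk. Otherwise prescribe the last $m$ generations.

*The remaining case.* Choose a final segment of the schedule on which $\sum\eta_i\in[B,B+1]$. It has at least $2B$ generations, and they are all full with probability at least $e^{-2(B+1)n}$. This settles the nonbipartite case.

In the bipartite case, use the first $m$ generations of the segment to reach a uniform population. If its parity matches that of $(b)$ at time $s$, conclude as before.

If not, take an edge $vv'$ with $f(v)<f(v')$. From $(v)$, reset individual 1 and let the others mutate to $v'$. In the next generation, which is full, individual 1 moves to $v'$ while the others pick the leader $v$ and stay. The population reaches $(v')$ in two generations, so one reset corrects the parity.

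This reset can be placed at every second generation $i$ of the segment, outside the first $2m$ and the last $m+1$. We prescribe the $m$ generations before it to reach $(v)$, and the final $m$ to reach $(b)$. The corresponding patterns of mutation indicators are disjoint, and pattern $i$ has probability at least $\eta_ie^{-2(B+1)n}$. Since the $\eta_i$ are monotone and at most $1/2$, their sum over these $i$ is at least

$$\frac12\Big(B-\frac{3m+1}2-\frac12\Big)\ge\frac12.$$

The total probability is therefore at least $c^n$. □

## REFERENCES

CATONI, O. (1992). Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Ann. Probab.* **20** 1109–1146.

CERF, R. (1996a). The dynamics of mutation-selection algorithms with large population sizes. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 455–508.

CERF, R. (1996b). A new genetic algorithm. *Ann. Appl. Probab.* **6** 778–817.

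CONNORS, D. P. and KUMAR, P. R. (1989). Simulated annealing type Markov chains and their order balance equations. *SIAM J. Control Optim.* **27** 1440–1461.

CORUS, D., DANG, D.-C., EREMEEV, A. V. and LEHRE, P. K. (2018). Level-based analysis of genetic algorithms and other search processes. *IEEE Trans. Evolutionary Comput.* **22** 707–719.

COT, C. and CATONI, O. (1998). Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms. *Ann. Appl. Probab.* **8** 375–396.

FRANÇOIS, O. (2002). Global optimization with exploration/selection algorithms and simulated annealing. *Ann. Appl. Probab.* **12** 248–271.

FREIDLIN, M. I. and WENTZELL, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer, New York.

FUKUSHIMA-KIMURA, B. H. and SAKAI, A. (2026). Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

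TROUVÉ, A. (1996). Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 299–348.
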